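# Gradient Guided Forests: Logarithmic Lower Bounds and an Optimal Rescaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ausset, Clémençon and Portier proposed to grow random forests by drawing the candidate split directions of a cell in proportion to the estimated absolute partial derivatives in that cell. We ask how fast such a forest converges. For a generic smooth regression function that fails to be monotone in some variable, its squared error is at least of order $(\log n)^{-5}$, even when the gradient is known exactly. Uniform sampling of directions gives a polynomial rate. We then show that multiplying the weights by the side lengths of the cell removes the obstruction. The rescaled tree satisfies a nonasymptotic oracle inequality with respect to the best anisotropic grid, with a constant that depends only on the number of candidates and on the trimming of the thresholds. For each smooth function with the usual nondegeneracy, its bias is asymptotically within a constant factor of that of the best partition into boxes of comparable volume. All results hold for an arbitrary data-dependent choice among the candidates, including the CART choice.

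## 1 Introduction

Let $(X,Y)$ be a random pair in $[0,1]^D\times\mathbb R$, with regression function $m(x)=\mathbb E[Y\mid X=x]$, observed through $n$ independent copies. At each node, a random forest [6] draws a few coordinates uniformly and splits along the best of them. Draws that fall on irrelevant variables are wasted. To avoid this, Algorithm 2 of [1] estimates $\nabla m$ by a nearest neighbour Lasso and favours coordinates whose partial derivative is large in the current cell. The gradient estimator is analysed in [1], and the forest is supported by experiments. We know of no convergence analysis of this forest.

Much is known about other ways of choosing directions.

- With probabilities fixed in advance, centred forests miss the minimax exponent even when the relevant variables are given [4, 10]. The role of cell shape is studied in [3].
- The exponent is recovered by drawing directions in proportion to side lengths, as Mondrian forests do [11], or by balancing them [16].
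- The closest work is [2, 12], where a Mondrian process is reweighted along important directions, estimated from gradients in [2]. For sparse targets this improves on the ambient rate. The weights there are global, and the thresholds ignore the responses.
- Polynomial rates for CART splits are obtained in [7] under an impurity decrease condition on $m$.
- Splitting on the most influential variable is analysed for Boolean functions in [5].

We first show that the rule of [1] is only logarithmically fast. A tree has about $\log n$ levels. A direction whose partial derivative is of order $1/\log n$ in a cell is therefore almost never split again, while the other directions keep being refined. Such cells occur wherever a partial derivative changes sign. Near a valley of $m$ the resulting errors have a common sign, so averaging over trees does not remove them.

We then multiply the weights by the side lengths. The idea of combining side lengths with gradient weights is present in [2]. What is new is a guarantee for weights recomputed in every cell, with directions and thresholds chosen by an arbitrary criterion. It needs no sparsity and no impurity decrease condition, and it loses neither a logarithm nor a factor depending explicitly on $D$.

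Section 2 describes the forests and the assumptions. Section 3 states the main results, and Section 4 applies them to variable selection. Section 5 concludes, and the proofs are in Section 6.

## 2 Background - The Forest Framework

A box $A\subset[0,1]^D$ has side lengths $\ell_j(A)$ and volume $|A|$, and $m_A$ is the mean of $m$ on $A$. Balls $\mathcal B(x,\tau)$ refer to the $\ell_\infty$-norm. For a partition $\mathcal P$ into boxes, $\Pi m$ equals $m_A$ on each $A\in\mathcal P$, and $b(\mathcal P)=\int(m-\Pi m)^2$ is the squared bias. We use the Poincaré inequality
$$\int_A(f-f_A)^2\le\pi^{-2}\sum_j\ell_j(A)^2\int_A(\partial_jf)^2. \tag{1}$$

**Guided trees.** Fix $q\ge1$, $\alpha\in(0,1/2]$, $v\in(0,1]$ and nonnegative weights $\omega_j(A)$. The root is $[0,1]^D$. A cell $A$ is a leaf if $|A|\le v$ or if all its weights vanish. Otherwise it is split in two steps.

1. Draw $q$ candidate directions independently, with probabilities proportional to $\omega_j(A)$.
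2. A *criterion* selects one candidate $J$ and a threshold leaving at least a fraction $\alpha$ of the $J$-th side to each child.

The criterion is any measurable, possibly randomized, function of the cell, the candidates and the data. CART with trimmed thresholds is an example. Leaves have volume at least $\alpha v$. A branch on which the weights do not all vanish has depth between
$$K_0=\Big\lfloor\frac{\log v}{\log\alpha}\Big\rfloor\quad\text{and}\quad K=\Big\lceil\frac{\log v}{\log(1-\alpha)}\Big\rceil .$$

A tree predicts the mean response $\bar Y_A$ of the leaf, or $0$ if the leaf is empty. This mean is computed on the same sample, or on a second independent sample of size $n$, in which case the tree is *honest*. A forest $\hat m$ averages any number of trees grown from the same data. Its risk is $\mathcal R=\mathbb E\int(\hat m-m)^2$.

**The weights of [1].** Let $\tilde\beta(x)$ be the slope in a minimizer of
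$$\sum_i\big(Y_i-a-\beta^\intercal(X_i-x)\big)^2+\lambda\|\beta\|_1,$$
where the sum runs over the $k$ nearest neighbours of $x$ for the $\ell_\infty$-norm. The weights proposed in [1] are
$$\omega_j(A)=\sum_{i:X_i\in A}|\tilde\beta_j(X_i)|. \tag{2}$$

**Technical assumptions.** Assumption 1 is in force throughout. The other three are used for the lower bounds only.

**Assumption 1.** $X$ is uniform on $[0,1]^D$ and $|m|\le B$. The noise $\xi=Y-m(X)$ is independent of $X$, centred, and sub-Gaussian with parameter $\sigma^2$.

**Assumption 2.** With probability tending to one, $\sup_x\|\tilde\beta(x)-\nabla m(x)\|_\infty\le1/\log n$.

Any estimator with this property may be used in (2), including the exact gradient. Lemma 7 verifies it for the estimator of [1].

**Assumption 3.** $v=v_n\to0$ and $nv\ge\log^6n$.

**Assumption 4.** $D\ge2$ and $m\in C^2([0,1]^D)$. After relabelling the coordinates, there is an interior point $x^0$ with
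$$\partial_Dm(x^0)=0,\qquad\partial_D^2m(x^0)\ne0,\qquad\partial_jm(x^0)\neq0\quad(j<D).$$

For $D\ge2$, this last condition is open and dense among the $C^2$ functions having a partial derivative that takes both signs. It is open because a simple zero of $\partial_Dm$ along a line persists under perturbation. It is dense because one may take an interior zero $x^0$ of $\partial_Dm$ and add a small polynomial $\sum_{j<D}a_j(z_j-x^0_j)+a(z_D-x^0_D)^2$.

The letters $c,C$ denote positive constants that may depend on $D,q,\alpha,\sigma$ and $m$. They never depend on $n$, $v$, the criterion or the number of trees.

## 3 Main Results - Rate Bounds for Gradient Guided Forests

**Theorem 1.** *Suppose that Assumptions 1–4 hold and that the weights are given by (2). For $n$ large enough, every criterion and every number of trees give*
$$\mathcal R\ \ge\ c\,\log^{-5}(1/v)\ \ge\ c\,\log^{-5}n .$$

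With uniform weights, each direction is split with probability at least $D^{-q}$. Then (1) gives $\mathbb E\,b(\mathcal P)\le C(1-\alpha D^{-q})^{K_0}$ for every Lipschitz $m$, and a suitable $v$ makes the risk polynomially small. Guidance by (2) thus turns a polynomial rate into a logarithmic one.

The next result shows that drawing distinct candidates does not help, and that the exponent $5$ is attained.

**Proposition 2.** *Suppose that Assumptions 1–3 hold, that the weights are given by (2), and that $q<D$ candidates are drawn with or without replacement. Put*
$$m_1(z)=\sum_{j<D}z_j+\frac{z_D}K,\qquad m_2(z)=\sum_{j<D}z_j+\Big(z_D-\frac12\Big)^2 .$$
*For $n$ large enough, $\mathcal R\ge cK^{-2}$ when $m=m_1$, and $\mathcal R\ge cK^{-5}$ when $m=m_2$.*

*Conversely, let $q=1$ and $\tilde\beta=\nabla m$. Then $\mathcal R\le CK^{-2}$ for all linear functions with coefficients in $[-1,1]$, and $\mathcal R\le CK^{-5}$ for $m_2$.*

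We now rescale the weights. Given $p\ge1$ and finite measures $\nu_1,\dots,\nu_D$ on the cube, set
$$\omega_j(A)=\ell_j(A)^p\,\nu_j(A). \tag{3}$$
For $p=1$ and $\nu_j=\sum_i|\tilde\beta_j(X_i)|\delta_{X_i}$, this is (2) multiplied by the side length. For the squared loss we take $p=2$ and $\nu_j(dz)=g_j(z)\,dz$, where the *guide* $g_j\ge0$ approximates $(\partial_jm)^2$. The weights are then cellwise versions of the sensitivity measures of [13]. From here on, candidates are drawn with replacement.

**Theorem 3.** *Let $\mathcal P$ be the set of leaves of a tree grown with the weights (3). For every $D$, every $v$ and every criterion,*
$$\mathbb E\sum_{A\in\mathcal P}\sum_j\ell_j(A)^p\nu_j(A)\ \le\ \frac{32q^2}{\alpha^{2p+1}}\ \min_{\substack{h\in(0,1]^D\\ h_1\cdots h_D\ge v}}\ \sum_jh_j^p\,\nu_j([0,1]^D).$$
*The expectation is over the randomization of the tree, the data being fixed.*

Write $C_*=32q^2\alpha^{-5}$. For the exact guide $g_j=(\partial_jm)^2$, inequality (1) gives
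$$\mathbb E\,b(\mathcal P)\le\frac{C_*}{\pi^2}\min_{\substack{h\in(0,1]^D\\ h_1\cdots h_D\ge v}}\sum_jh_j^2\int(\partial_jm)^2 .$$
Up to the factor $C_*$, this is the Poincaré bound for the best grid with cells of volume $v$. No regularity is needed beyond a square integrable gradient. For functions of $s$ variables the bound is $O(v^{2/s})$, whatever $D$ is.

Because the weights are local, the tree also adapts to changes in the relative importance of the variables. For $m\in C^1$, let $S=\{j:\partial_jm\not\equiv0\}$, let $s=\#S\ge1$, and define
$$\Gamma(m)=\int\prod_{j\in S}|\partial_jm(z)|^{2/s}\,dz .$$

**Theorem 4.** *Let $m\in C^1([0,1]^D)$.*

*(i) Use the weights (3) with $p=2$ and guides such that $g_j=0$ for $j\notin S$ and $(\partial_jm)^2\le g_j\le(\partial_jm)^2+\eta_v$ for $j\in S$, where $\eta_v\to0$ as $v\to0$. Then, uniformly over such guides and over criteria,*
$$\limsup_{v\to0}\ v^{-2/s}\,\mathbb E\,b(\mathcal P)\le\pi^{-2}C_*\,s\,\Gamma(m).$$

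*(ii) Any partitions $\mathcal P_v$ into boxes of volume at least $\alpha v$ satisfy*
$$\liminf_{v\to0}\ v^{-2/s}\,b(\mathcal P_v)\ge\tfrac1{12}\,\alpha^{2/s}\,s\,\Gamma(m).$$

Thus, when $\Gamma(m)>0$, no such partition improves asymptotically on the random tree by more than the factor $39q^2\alpha^{-7}$. When at every point some variable of $S$ has a vanishing partial derivative, $\Gamma(m)=0$ and the squared bias is $o(v^{2/s})$.

Part (ii) is of a type known in anisotropic approximation, where such geometric means govern the error; see [8] for rectangles in the plane. It is included to show that part (i) is sharp.

## 4 Application to Variable Selection

We now use an estimated gradient. Take $k$ and $\lambda$ as in Lemma 7, and put $\epsilon_n=n^{-1/(4+D)}\log n$. Define
$$\hat S=\Big\{j:\sup_x|\tilde\beta_j(x)|>\epsilon_n\Big\},\qquad g_j=(|\tilde\beta_j|+\epsilon_n)^2\,\mathbb 1_{\{j\in\hat S\}},\qquad v=n^{-\#\hat S/(\#\hat S+2)}. \tag{4}$$

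**Corollary 5.** *Consider an honest forest with the weights (3) and $p=2$, whose guides and criterion use the first sample only.*

*(i) For $m\in C^1$, any fixed $v$ and any integrable guides,*
$$\mathcal R\le\frac1{\pi^2}\,\mathbb E\Big[C_*\min_h\sum_jh_j^2\int g_j+\sum_j\int\big((\partial_jm)^2-g_j\big)_+\Big]+\frac{2\sigma^2+3B^2}{\alpha nv},$$
*where the minimum is over the same $h$ as in Theorem 3.*

*(ii) For nonconstant $m\in C^2$ and the choice (4),*
$$\limsup_{n\to\infty}\ n^{2/(s+2)}\,\mathcal R\le\pi^{-2}C_*\,s\,\Gamma(m)+\frac{2\sigma^2+3B^2}{\alpha}.$$

The rate $n^{-2/(s+2)}$ is the minimax rate for Lipschitz functions of $s$ known variables [14]. With exact guides, part (i) attains it uniformly over that class. Part (ii) attains it for each fixed $C^2$ function, without knowledge of $S$ or $s$. It applies in particular to every function covered by Theorem 1, and uses the same gradient estimator.

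## 5 Conclusion

The size of a partial derivative is the wrong measure of how much a cell needs splitting in that direction, because a split does not reduce it. Its product with the side length is reduced by a split. This change takes the forest from a logarithmic rate to a bias that is optimal up to a constant, whichever criterion chooses among the candidates.

The lower bounds are asymptotic and do not contradict the gains observed in [1] at moderate sample sizes. They concern trimmed thresholds and leaves of at least polylogarithmic size. We do not know whether the factor $q^2$ in Theorem 3 is necessary. For the choice $q=\sqrt D$ of [1], it equals $D$.

## 6 Technical Proofs

### 6.1 Auxiliary Results

Let $N_A$ be the number of sample points in $A$, and $\bar X_A$ their mean. The first lemma is a standard uniform bound over boxes, in the spirit of [15].

**Lemma 6.** *With probability at least $1-C/n$, every box $A$ with $|A|\ge C\log n/n$ satisfies*
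$$\frac{n|A|}2\le N_A\le2n|A|,\qquad|\bar Y_A-m_A|\le C\sqrt{\frac{\log n}{n|A|}},$$
$$\Big|\sum_{X_i\in A}\xi_i(X_i-\bar X_A)_j\Big|\le C\ell_j(A)\sqrt{N_A\log n}\quad\text{for all }j.$$

*Proof.* There are at most $(n+1)^{2D}$ boxes with corners in $n^{-1}\mathbb Z^D$. Bernstein's inequality and a union bound give, for all of them and for $\phi\in\{1,m+B\}$,
$$\Big|\frac1n\sum_{X_i\in A}\phi(X_i)-\int_A\phi\Big|\le C\Big(\sqrt{\frac{|A|\log n}n}+\frac{\log n}n\Big).$$
Any box lies between two such boxes, the inner one possibly empty, whose volumes differ by at most $4D/n$. Since $\phi\ge0$, the bound extends to all boxes.

Next, boxes cut at most $(n+1)^{2D}$ subsets out of the sample. Given the $X_i$, the sums $\sum_{X_i\in A}\xi_i$ and $\sum_{X_i\in A}\xi_i(X_i-\bar X_A)_j$ depend only on the subset. They are sub-Gaussian with parameters at most $\sigma^2N_A$ and $\sigma^2N_A\ell_j(A)^2$. A second union bound completes the proof. ∎

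Under Assumption 3 and on this event, every leaf satisfies
$$|\bar Y_A-m_A|\le\Delta_n:=C\log^{-5/2}n=o(K^{-2}). \tag{5}$$

The next lemma is a fixed-dimension, uniform counterpart of Theorem 1 of [1].

**Lemma 7.** *Let $m\in C^2([0,1]^D)$, $k=\lceil n^{4/(4+D)}\rceil$, $\tau=(k/n)^{1/D}$ and $0\le\lambda\le k\tau^3\sqrt{\log n}$. On the event of Lemma 6, for $n$ large enough,*
$$\sup_x\|\tilde\beta(x)-\nabla m(x)\|_\infty\le C\tau\sqrt{\log n}\le\epsilon_n .$$

*Proof.* Let $\hat\tau$ be the $k$-NN radius at $x$, and let $Q=\mathcal B(x,\hat\tau)\cap[0,1]^D$. This is a box with sides in $[\hat\tau,2\hat\tau]$. Lemma 6 gives $\hat\tau\asymp\tau$ and $N_Q\asymp k$.

Cut $Q$ into $3^D$ equal boxes. Each contains at least $ck$ points. For any unit vector $u$, there are two opposite corner boxes on which the values of $u^\intercal z$ are separated by at least $\hat\tau/3$. Hence
$$\Sigma=\sum_{X_i\in Q}(X_i-\bar X_Q)(X_i-\bar X_Q)^\intercal\succeq ck\tau^2I .$$
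The optimality condition of the Lasso reads
$$\Sigma\big(\tilde\beta(x)-\nabla m(x)\big)=\sum_{X_i\in Q}(X_i-\bar X_Q)(\xi_i+r_i)-\frac\lambda2\zeta,$$
where $\|\zeta\|_\infty\le1$ and the Taylor remainders satisfy $|r_i|\le C\tau^2$. The right-hand side has norm at most $C(\tau\sqrt{k\log n}+k\tau^3+\lambda)$. Since $k\asymp\tau^{-4}$, the claim follows. ∎

### 6.2 Proof of Theorem 1

We condition on data satisfying Lemma 6 and the bound in Assumption 2. For large $n$ this event has probability at least $1/2$. Probabilities below refer to the randomization of one tree.

By symmetry, assume $\partial_D^2m(x^0)>0$. Let $C_0$ bound $m$ and its derivatives up to order two on the cube. Choose $\delta,c_0>0$ such that $\mathcal B(x^0,2\delta)$ lies in the cube and, on that ball,
$$\partial_D^2m\ge c_0,\qquad|\partial_jm|\ge c_0\quad(j<D).$$

Write points as $(y,t)$, with $t$ the last coordinate. The implicit function theorem gives a nonempty open set $O\subset\mathbb R^{D-1}$ and a continuous function $t(y)$ on $O$ such that
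$$\partial_Dm(y,t(y))=0,\qquad(y,t(y))\in\mathcal B(x^0,\delta/2).$$
Fix $x=(y,t)$ with $y\in O$ and $|t-t(y)|\le\gamma/K$, where $\gamma\le1$ is chosen in Step 4. For $K$ large, $x\in\mathcal B(x^0,\delta)$.

Let $A_0\supset\dots\supset A_T$ be the cells containing $x$, and $J_i$ the direction in which $A_i$ is split. Put
$$d_i=\sum_{j<D}\ell_j(A_i),\qquad w_i=\ell_D(A_i),\qquad\bar\omega_j=\omega_j(A_i)/N_{A_i}\le C .$$

**Step 1: splitting probabilities.** The box $A_i\cap\mathcal B(x,\delta)$ has volume at least $\delta^D|A_i|$. By Lemma 6 it contains a fixed fraction of the sample points of $A_i$. Hence $\bar\omega_j\ge c$ for $j<D$, and in particular $K_0\le T\le K$. All $q$ candidates equal $j$ with probability at least $c$, so
$$\mathbb P(J_i=j\mid A_i)\ge c\qquad(j<D). \tag{6}$$

Suppose that $w_i>\delta$. The last side of $A_i$ then contains an interval $I$ of length $\delta/4$ whose points are at distance between $\delta/4$ and $\delta/2$ from $t$. For $K$ large, $|\partial_Dm|\ge c_0\delta/8$ on $\{y\}\times I$. Therefore $|\partial_Dm|\ge c_0\delta/16$ on $A_i\cap(\mathcal B(y,\delta')\times I)$, for a fixed $\delta'>0$. This box has a fixed fraction of the volume of $A_i$. So (6) also holds for $j=D$ whenever $w_i>\delta$.

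On the other hand, $|\partial_Dm|\le C_0(d_i+w_i+1/K)$ on $A_i$, and $1/\log n\le C/K$. A union bound over the candidates gives
$$\mathbb P(J_i=D\mid A_i)\le C\,(d_i+w_i+1/K). \tag{7}$$

**Step 2: the other sides shrink.** A split multiplies a side by a factor in $[\alpha,1-\alpha]$. By (6), $\mathbb E[d_i\mathbb 1_{\{i\le T\}}]\le De^{-ci}$. Likewise, $\mathbb E[w_i\mathbb 1_{\{w_i>\delta\}}]\le e^{-ci}$ for $i\le K_0$. Since $T\ge K_0\ge cK$,
$$\mathbb E\,d_T+\mathbb P(w_T>\delta)\le Ce^{-cK}. \tag{8}$$

**Step 3: the last side stays long.** Let $N$ be the number of indices $i<T$ with $w_i\le1/K$ and $J_i=D$. By (7) and Step 2,
$$\mathbb EN\le C\sum_{i<K}\big(De^{-ci}+2/K\big)\le C_1 .$$
We have $w_T\ge\alpha^{N+1}/K$. With $c_1=\alpha^{2C_1+1}$, Markov's inequality gives
$$\mathbb P(w_T\ge c_1/K)\ge1/2. \tag{9}$$
None of these constants depends on $\gamma$.

**Step 4: the bias has a sign.** The mean $m_{A_T}$ differs by at most $C_0d_T$ from the mean of $m(y,\cdot)$ over the last side of $A_T$. If $w_T\le\delta$, then for all $u$ in that side,
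$$m(y,u)\ \ge\ m(y,t(y))+\frac{c_0}2(u-t(y))^2\ \ge\ m(x)-\frac{C_0\gamma^2}{K^2}+\frac{c_0}2(u-t(y))^2 .$$
The mean of $(u-t(y))^2$ over an interval of length $w_T$ is at least $w_T^2/12$. By (8) and (9), the event $\{c_1/K\le w_T\le\delta\}$ has probability at least $1/4$ for $K$ large. Hence
$$\mathbb E\,m_{A_T}-m(x)\ge\frac{c_0c_1^2}{96K^2}-\frac{C_0\gamma^2}{K^2}-Ce^{-cK}.$$

Choose $\gamma$ small and use (5). A forest has the same conditional mean as one tree, so
$$\mathbb E[\hat m(x)\mid\text{data}]-m(x)\ge cK^{-2}.$$
This holds on a set of points $x$ of volume $2\gamma|O|/K$. Jensen's inequality gives $\mathcal R\ge cK^{-5}$. ∎

### 6.3 Proof of Proposition 2

**Lower bounds.** Condition on the data as in Section 6.2. Both functions are additive. Write $f(z_D)$ for their last component, and let $\psi$ be a function of $z_D$. The coordinates of a uniform point in a box are independent, so every partition satisfies
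$$\int(\Pi m-m)\psi=-\sum_A|A|\operatorname{Cov}_A(f,\psi). \tag{10}$$
If the expectation of (10) is at least $a$, then (5) and the Cauchy–Schwarz inequality give
$$\mathbb E\big[\|\hat m-m\|_2\mid\text{data}\big]\ge\frac{a-\Delta_n\|\psi\|_1}{\|\psi\|_2}. \tag{11}$$
Since $q<D$, some direction $j<D$ is still available at each draw, and it has $\bar\omega_j\ge1/2$. Hence $\mathbb P(J=D\mid A)\le2q\bar\omega_D$ under both sampling schemes.

For $m_1$, this probability is at most $C/K$. The leaf containing a given point therefore has $\ell_D=1$ with probability at least $(1-C/K)^K\ge c$. For $\psi=-z_D$, expression (10) equals $\sum_A|A|\ell_D(A)^2/(12K)$. So $a=c/K$ is admissible, and (11) gives $\mathcal R\ge cK^{-2}$.

For $m_2$, follow the cells containing a point $(y,1/2)$. Inequality (7) holds without the term $d_i$, so Step 3 gives (9). Put $\eta=c_1/(5K)$ and $\psi=\mathbb 1_{\{|z_D-1/2|\le\eta\}}$. Since $\psi$ is a nonincreasing function of $f$, every leaf contributes a nonnegative amount to (10).

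If the last side $I$ of a leaf contains $1/2$ and has length at least $5\eta$, then
$$\int_I(f_I-f)\psi\ge\eta\Big(\frac{25\eta^2}{12}-\eta^2\Big)\ge\eta^3 .$$
Integrating over $y$ shows that $a=\eta^3/2$ is admissible. As $\|\psi\|_1=\|\psi\|_2^2=2\eta$, inequality (11) gives $\mathcal R\ge cK^{-5}$.

**Upper bounds.** Off the event of Lemma 6 the loss is at most $(B+\max_i|Y_i|)^2$, which contributes $O(\log n/\sqrt n)$ to the risk. On that event, $\Delta_n^2\le CK^{-5}$. It therefore suffices to bound $\mathbb E\,b(\mathcal P)$ using (1).

For a nonzero linear function with slopes $\beta_j\in[-1,1]$, direction $j$ is split with probability at least $|\beta_j|/D$. Its contribution is at most $\beta_j^2(1-\alpha|\beta_j|/D)^{K_0}\le CK^{-2}$. For the zero function the bias vanishes.

For $m_2$, each direction $j<D$ is split with probability at least $1/D$ and contributes $O(e^{-cK})$. For the last direction, put
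$$u_i=\mathbb E\sum_{A\text{ of depth }i}\ell_D(A)^2\int_A(z_D-1/2)^2,\qquad\rho(A)=\sup_A|z_D-1/2| .$$
On a quarter of the last side of $A$ we have $|z_D-1/2|\ge\rho(A)/2$. Lemma 6 then gives $\mathbb P(J=D\mid A)\ge c\rho(A)$.

For any $\eta>0$, the cells with $\rho(A)\le\eta$ contribute at most $8\eta^5$ to $u_i$. Thus, for $i<K_0$,
$$u_{i+1}\le u_i-c\eta(u_i-8\eta^5).$$
Taking $\eta^5=u_i/16$ gives $u_{i+1}\le u_i-cu_i^{6/5}$, hence $u_{i+1}^{-1/5}\ge u_i^{-1/5}+c/5$. Therefore $u_{K_0}\le CK^{-5}$, and later splits only decrease the sum. ∎

### 6.4 Proof of Theorem 3

Put $\kappa=8q^2\alpha^{-2p-1}$ and $e(A)=\sum_j\omega_j(A)$. Let $F(A)$ be the expected sum of $e$ over the leaves descending from the cell $A$. If $A$ is split in direction $J$ into $A'$ and $A''$, then
$$e(A')+e(A'')\le e(A)-\alpha\,\omega_J(A). \tag{12}$$
In particular, $F(A)\le e(A)$.

Call $h$ *feasible* for $A$ if $0<h_j\le\ell_j(A)$ for all $j$ and $\prod_jh_j\ge v$. Put $V_h(A)=\sum_jh_j^p\nu_j(A)$. We prove that for every cell $A$, every feasible $h$ and every $t\in[0,1]$,
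$$F(A)\le\Phi(t):=4\kappa(1-t)V_h(A)+t^2e(A). \tag{13}$$
The theorem is the case $t=0$ at the root. We use induction on the largest number of splits still possible below $A$. Write $V=V_h(A)$ and $e=e(A)$.

**Case $e\le2\kappa V$.** The function $\Phi$ is nonincreasing on $[0,1]$, so $\Phi(t)\ge\Phi(1)=e\ge F(A)$. This case covers all leaves. Indeed, a leaf with a feasible $h$ has either $e=0$, or $h_j=\ell_j(A)$ for all $j$ and hence $e=V$.

**Case $e>2\kappa V$.** It suffices to prove (13) at the minimizer $t=2\kappa V/e$ of $\Phi$. Let
$$R=\{j:h_j\le\alpha\ell_j(A)\},\qquad r=\#R .$$
We have $\sum_{j\notin R}\omega_j(A)\le\alpha^{-p}V<e$, so $r\ge1$.

Whatever the criterion, $J$ is one of the $q$ candidates. Therefore
$$\mathbb P(J\in E)\le\frac qe\sum_{j\in E}\omega_j(A)\quad\text{for every set }E\text{ of directions}.$$
This has two consequences:
$$\mathbb P(J\notin R)\le q\alpha^{-p}\frac Ve\le\frac14,\qquad\mathbb P\Big(J\in R,\ \omega_J(A)<\frac e{4qr}\Big)\le\frac14. \tag{14}$$
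It follows that $\mathbb E\,\omega_J(A)\ge e/(8qr)$. By (12),
$$\mathbb E\big[e(A')+e(A'')\big]\le e-\frac{\alpha e}{8qr}. \tag{15}$$

We now construct a vector $h'$ that is feasible for both children. If $J\in R$, take $h'=h$. If $J\notin R$, multiply $h_J$ by $\alpha$ and multiply each $h_j$, $j\in R$, by $\alpha^{-1/r}$. In both cases the product of the entries is unchanged, $h'_J\le\alpha\ell_J(A)$, and $h'_j\le\ell_j(A)$ for $j\ne J$. So $h'$ is feasible for $A'$ and for $A''$.

By convexity, $\alpha^{-p/r}-1\le\alpha^{-p}/r$. The $\nu_j$ are additive, so (14) gives
$$\mathbb E\big[V_{h'}(A')+V_{h'}(A'')\big]=\mathbb E\,V_{h'}(A)\le V+q\alpha^{-2p}\frac{V^2}{re}. \tag{16}$$

Apply (13) to both children, with $h'$ and the same $t$. Using (15) and (16),
$$F(A)-\Phi(t)\le4\kappa q\alpha^{-2p}\frac{V^2}{re}-\frac{4\kappa^2V^2}{e^2}\cdot\frac{\alpha e}{8qr}=\frac{4\kappa V^2}{re}\Big(q\alpha^{-2p}-\frac{\kappa\alpha}{8q}\Big)=0 .$$
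This proves (13). ∎

### 6.5 Proof of Theorem 4

**(i)** By (1), $b(\mathcal P)\le\pi^{-2}\sum_{A\in\mathcal P}e(A)$. Directions outside $S$ are never split. Fix $\eta,\delta,v_1\in(0,1)$, and take $v$ small enough that $\eta_v\le\eta$. Put $L=2+\max_j\sup(\partial_jm)^2$.

Let $\mathcal P_1$ be the partition obtained by stopping the tree at volume $v_1$. For $A\in\mathcal P_1$, define
$$M_j=\frac1{|A|}\int_Ag_j,\qquad G(A)=\prod_{j\in S}(M_j+\eta)^{1/s}.$$
Set $h_j^2=v^{2/s}G(A)/(M_j+\eta)$ for $j\in S$, and $h_j=1$ otherwise. The product of the $h_j$ equals $v$. Since $\ell_j(A)\ge\alpha v_1$, the vector $h$ is feasible as soon as $v^{2/s}L/\eta\le(\alpha v_1)^2$. Inequality (13) with $t=0$ then yields
$$\mathbb E\sum_{A\in\mathcal P}e(A)\le C_*\,s\,v^{2/s}\ \mathbb E\sum_{A\in\mathcal P_1}|A|\,G(A).$$

Let $\varrho$ be a common modulus of continuity of the functions $(\partial_jm)^2$. The cells with $\ell_j(A)\le\delta$ for all $j\in S$ contribute to the last sum at most
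$$\int\prod_{j\in S}\big((\partial_jm)^2+\varrho(\delta)+2\eta\big)^{1/s}.$$

Any other cell has some $j\in S$ with $M_j\le e(A)/(\delta^2|A|)$. Theorem 3 at volume $v_1$ gives $\mathbb E\sum_{A\in\mathcal P_1}e(A)\le C_*sLv_1^{2/s}$. By Jensen's inequality, the expected contribution of these cells is at most
$$L^{1-1/s}\big(\eta+C_*sL\,\delta^{-2}v_1^{2/s}\big)^{1/s}.$$
Let $v\to0$, then $v_1\to0$, and finally $\eta,\delta\to0$.

**(ii)** Fix $\gamma>0$ and $\eta\in(0,1/2)$. Choose $\delta$ such that each $\partial_jm$ oscillates by at most $\eta\gamma$ on any box whose sides in $S$ are at most $\delta$. In every cell, cut each side in $S$ that is longer than $\delta$ into equal pieces with length in $(\delta/2,\delta]$. This refinement does not increase the bias.

Let $Q$ be one of the resulting boxes, with sides $\ell_j$. Let $z\in Q$ satisfy $\min_{j\in S}|\partial_jm(z)|\ge\gamma$, and put $\beta=\nabla m(z)$. Applying (1) to $u\mapsto m(u)-\beta^\intercal u$ and using the triangle inequality, we get
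$$\frac1{|Q|}\int_Q(m-m_Q)^2\ge\Big(\frac1{\sqrt{12}}-\frac\eta\pi\Big)^2\sum_{j\in S}\beta_j^2\ell_j^2 .$$

If $Q$ is an original cell, then $\prod_{j\in S}\ell_j\ge\alpha v$. By the arithmetic–geometric mean inequality, the last sum is at least $s(\alpha v)^{2/s}\prod_{j\in S}|\beta_j|^{2/s}$. Otherwise the sum is at least $\gamma^2\delta^2/4$, which is larger still when $v$ is small. Integrate over such $z$, let $v\to0$, and then let $\eta,\gamma\to0$. ∎

### 6.6 Proof of Corollary 5

By convexity it suffices to treat one tree. Given its partition $\mathcal P$, the risk is
$$b(\mathcal P)+\sum_A|A|\,\mathbb E(\bar Y_A-m_A)^2 .$$
The second term is handled as for any histogram [9]. Given $N_A\ge1$, the expectation is at most $(\sigma^2+B^2)/N_A$. For the binomial variable $N_A$,
$$\mathbb E\big[N_A^{-1}\mathbb 1_{\{N_A\ge1\}}\big]\le\frac2{n|A|},\qquad\mathbb P(N_A=0)\le\frac1{n|A|}.$$
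Each leaf therefore contributes at most $(2\sigma^2+3B^2)/n$, and there are at most $1/(\alpha v)$ leaves.

For part (i), combine (1) and Theorem 3 with
$$\ell_j(A)^2\int_A(\partial_jm)^2\le\omega_j(A)+\int_A\big((\partial_jm)^2-g_j\big)_+ .$$

For part (ii), work on the event of Lemma 6 for the first sample. For $n$ large, Lemma 7 gives $\hat S=S$ and
$$(\partial_jm)^2\le g_j\le(|\partial_jm|+2\epsilon_n)^2\qquad(j\in S).$$
Theorem 4(i) then applies with $v=n^{-s/(s+2)}$. The complementary event has probability $O(1/n)$. On it the conditional risk is bounded, because $b(\mathcal P)\le B^2$ and $nv\ge1$. ∎
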